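\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dd}{{\rm d}}
\newcommand{\one}{{\bf 1}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{lemmaA}{Lemma A}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[Utility maximization and the kernel of the volatility]{Sensitivity of expected utility maximization to the kernel of the volatility: counterexamples and a sharp growth condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

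\begin{document}

\begin{abstract}
Backhoff Veraguas and Silva computed sensitivities of the optimal expected utility in an incomplete Brownian market, for perturbations that preserve the kernel of the volatility matrix. We study what happens when the kernel moves and the market price of risk, which may be unbounded, stays fixed. For a utility function satisfying $U(0)=0$ and the Inada conditions, the answer depends on whether $U(zU(z))/U(z)$ is bounded as $z\to\infty$. Suppose it is not, as for every positive power, and that there are at least two more Brownian motions than stocks. Then the value can be any prescribed lower semicontinuous function on a Grassmannian of kernels, provided this function exceeds the utility of the initial wealth. No random endowment is used. If the ratio is bounded, the value is always either infinite for all kernels, or finite and continuous in the kernel. In the latter case it is differentiable when $zU'(z)$ is nondecreasing. For utilities equal to $\exp((\log z)^\alpha)$ near infinity the threshold is $\alpha=1/2$. It becomes $\alpha=1/3$ if one fixes the drift and the covariance instead of the market price of risk.
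\end{abstract}

\maketitle

\section{Introduction}

Utility maximization in continuous time began with Merton \cite{Me}. Its existence theory in incomplete markets took its general form in the work of Kramkov and Schachermayer \cite{KS}, who found that one condition on the growth of the utility function decides whether the usual conclusions hold in every market. We shall meet a condition playing the same role in a question of sensitivity.

The dependence of the problem on the model has mostly been studied through the market price of risk. Larsen and \v{Z}itkovi\'c \cite{LZ} proved continuity under a uniform integrability condition, and showed by example that such a condition is needed. Perturbations of the probability measure are treated in \cite{KZ}. Second-order expansions in the market price of risk were obtained in \cite{LMZ,MS1}, and expansions for changes of num\'eraire and of the semimartingale dynamics in \cite{Mo,MS2}, always under integrability assumptions.

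Our starting point is the article \cite{BS} of Backhoff Veraguas and Silva. They consider a Brownian market with bounded coefficients and a utility function dominated by a positive power. They move the drift and the volatility through a Girsanov transform (a \emph{weak perturbation}) and differentiate the resulting value function. Their main assumption is that the kernel of the volatility matrix does not change, and general perturbations are left open in \cite[Remark 2.1]{BS}.

In this article we isolate the effect of the kernel by moving it while the market price of risk stays fixed. The growth-optimal portfolio and the minimal martingale measure then remain the same, and the Girsanov transform of \cite{BS} is trivial. Nevertheless, for positive power utility and at least two more Brownian motions than stocks, the true value can follow \emph{any} lower semicontinuous function on a Grassmannian of kernels that exceeds the utility of holding cash. It may have a finite jump, be continuous and nowhere differentiable, or be finite only at rational multiples of $\pi$ along a rotation. In the same markets, the drift sensitivity formula of \cite{BS} holds at every kernel where the value is finite.

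The mechanism identifies the utilities for which this happens. Suppose that an event of probability $1/U(z)$ is followed by an opportunity to multiply one's wealth by $z$. To an investor who cannot bet on the event, the opportunity is worth about one unit of expected utility. To one who can, it is worth about $U(zU(z))/U(z)$. We prove that the counterexamples exist exactly when this ratio is unbounded. When it is bounded, the growth-optimal portfolio is optimal up to constants in every Brownian market, and a finite value depends continuously on the kernel.

The closest earlier counterexample is due to Weston \cite{We}. There the discontinuity in the correlation comes from a random endowment that is replicable only in the limiting market. She points out in \cite[Remark 2.3]{We} that, without endowment, the convergence result of \cite{LZ} extends to varying volatility; Lemma \ref{lem:cont}(ii) below is a version of that observation. For power utility and constant correlation, the formulas of Zariphopoulou \cite{Za} and Tehranchi \cite{Te} express the value as an $L^s$-norm whose exponent depends on the correlation. They already indicate that finiteness can depend on it. For exponential utility, continuity in the correlation and convexity bounds are proved in \cite{Fr,FMS}. Stopped market prices of risk were used to build sharp examples in \cite{FMW}. The ratio $U(zU(z))/U(z)$ is familiar from the theory of slowly varying functions \cite{BoSe}. We know of no earlier result that describes the possible value functions, or that identifies the utilities for which the kernel is harmless.

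To summarize, there are two contributions: the exact realization of arbitrary value functions, and the matching condition on the utility. For power utility the exact examples use an unbounded market price of risk, and we determine how integrable they can be. Within the bounded markets of \cite{BS}, we obtain uniform approximations of every continuous profile above the utility of cash.

Section \ref{sec:problem} describes the model and states the main results, Theorems \ref{thm:neg} and \ref{thm:pos}. Section \ref{sec:prelim} collects some lemmas. The counterexamples are built in Section \ref{sec:counter}, and the positive results are proved in Section \ref{sec:pos}. Section \ref{sec:final} treats bounded drifts with nearly linear utility, and perturbations that also turn the market price of risk. The appendix contains an approximation lemma.

\section{Problem statement}\label{sec:problem}

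We begin with notation. Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$ with completed filtration $\FF=\{\F_t\}$. All processes are progressively measurable. We write $\E$ for the stochastic exponential, $e_1,\dots,e_n$ for the canonical basis, and $\|\cdot\|_{\infty,\infty}$ for the essential supremum over $\Omega\times[0,T]$ of the Euclidean or operator norm. Constants $C$ may change from line to line.

There are a bond equal to one and $d$ stocks with $\dd S_t={\rm diag}(S_t)(\mu_t\dd t+\sigma_t\dd W_t)$. We suppose that $\sigma$ and $(\sigma\sigma^\top)^{-1}$ are bounded and that $\int_0^T|\mu|^2\dd t<\infty$ a.s. Put
$$\textstyle\lambda:=\sigma^\top(\sigma\sigma^\top)^{-1}\mu,\qquad \Pi:=\sigma^\top(\sigma\sigma^\top)^{-1}\sigma,\qquad G:=1/\E(-\int\lambda^\top\dd W).$$
These are the market price of risk, the orthogonal projection onto $({\rm Ker}\,\sigma)^\perp$, and the growth-optimal portfolio. Throughout the article we assume:
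\medskip

\noindent{\bf (A1)} $U:\RR_+\to\RR_+$ is continuous, strictly increasing, strictly concave and continuously differentiable on $(0,\infty)$, with $U(0)=0$, $U'(0+)=\infty$ and $U'(\infty)=0$.
\medskip

The initial wealth is one. The value $u^s(\mu,\sigma)$ is the supremum of $\EE[U(X_T)]$ over the nonnegative processes $X=1+\int\pi^\top(\mu\,\dd t+\sigma\,\dd W)$. By It\^o's formula, $\dd(X/G)=G^{-1}(\sigma^\top\pi-X\lambda)^\top\dd W$. Hence these processes are exactly the products $GN$ with $N$ in
$$\textstyle\N(\Pi):=\bigl\{N=1+\int h^\top\dd W\geq0\;;\;\Pi h=h,\ \int_0^T|h|^2\dd t<\infty\text{ a.s.}\bigr\},$$
and
\begin{equation}\label{eq:u}
u^s(\mu,\sigma)=u(\lambda,\Pi):=\sup_{N\in\N(\Pi)}\EE[U(G_TN_T)].
\end{equation}
We use \eqref{eq:u} for every $\Pi$ in the set $\mathcal P(\lambda)$ of processes of orthogonal projections satisfying $\Pi\lambda=\lambda$, equipped with $\|\cdot\|_{\infty,\infty}$. Moving the kernel alone means varying $\Pi$ in $\mathcal P(\lambda)$.

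For bounded $\beta$ with $\Pi\beta=\beta$, the weakly perturbed value of \cite{BS} at the market price of risk $\lambda+\beta$ is
$$\textstyle u^w(\beta):=\sup_{N\in\N(\Pi)}\EE\bigl[\E(\int\beta^\top\dd W)_T\,U(G_TN_T)\bigr].$$
Such $\beta$ correspond to bounded perturbations of the drift.

The decisive condition on the utility function is the following.
\medskip

\noindent{\bf (K)}\qquad $\displaystyle\limsup_{z\to\infty}\frac{U(zU(z))}{U(z)}<\infty$.
\medskip

For the counterexamples, let $n\geq d+2$ and $m:=n-1$. Let $\GG$ be the Grassmannian of orthogonal projections of rank $d$ with range in $\RR^m\times\{0\}$, and let $P_0$ project onto the first $d$ coordinates. For $P\in\GG$ set
$$\Pi^P_t:=P\quad(t\leq T/2),\qquad \Pi^P_t:=P_0\quad(t>T/2).$$
This is the projection of a deterministic volatility with orthonormal rows, equal to $(I_d,0)$ after $T/2$. If $\lambda$ vanishes on $[0,T/2]$ and is parallel to $e_1$, then $\Pi^P\in\mathcal P(\lambda)$, and none of $\mu=\sigma\lambda$, $\sigma\sigma^\top$ and $G$ depends on $P$.

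\begin{theorem}\label{thm:neg}
Suppose that {\bf (K)} fails and $n\geq d+2$. Let $f:\GG\to(U(1),\infty]$ be lower semicontinuous. There is a market price of risk $\lambda$, vanishing on $[0,T/2]$ and parallel to $e_1$, such that $1/G$ is a martingale and the following assertions hold.
\begin{enumerate}
\item[(i)] $u(\lambda,\Pi^P)=f(P)$ for every $P\in\GG$.
\item[(ii)] Suppose that $\limsup_{z\to\infty}zU'(z)/U(z)<1$. In each market $(\lambda,\Pi^P)$ with $f(P)<\infty$ there is a unique optimal terminal wealth $\hat X_T$, and
$$\textstyle u^w(\beta)=f(P)+\EE\bigl[U(\hat X_T)\int_0^T\beta^\top\dd W\bigr]+o(\|\beta\|_{\infty,\infty}).$$
\item[(iii)] If $U(z)=pz^{1/p}$ with $p>1$, then $\EE[G_T^q]<\infty$ for all $0<q<1/(p-1)$.
\end{enumerate}
Moreover, if $f$ is finite and continuous, there are bounded $\lambda^k$ of the same form with $u(\lambda^k,\Pi^P)\to f(P)$ uniformly on $\GG$.
\end{theorem}

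\begin{remark}
(i) The conditions on $f$ are necessary unless $\lambda=0$, in which case $u\equiv U(1)$. Lower semicontinuity follows from Lemma \ref{lem:cont}(i). If $\lambda\neq0$ and $\tau$ is the exit time of $G$ from $(1/2,2)$, capped at $T$, then $\EE[G_\tau]>1$. So the terminal wealth $1+\epsilon(G_\tau-1)$ does better than cash for small $\epsilon>0$.

(ii) For $d=1$ and $n=3$, the volatility on $[0,T/2]$ is $(\cos\phi,\sin\phi,0)$ and $f$ is a $\pi$-periodic function of $\phi$. One may take $f(\phi)=U(1)+k$ when $\phi/\pi$ is a reduced fraction with denominator $k$, and $f(\phi)=\infty$ otherwise. Since $\mu=0$ on $[0,T/2]$, the affine perturbation $(1,0,0)+\tau(0,1,0)$ on that interval has value $f(\arctan\tau)$.

(iii) For $U(z)=pz^{1/p}$, the markets $(\lambda^k,\Pi^P)$ satisfy the standing assumptions of \cite{BS}. Thus, even in that class, a bound on the value for all $P\in\GG$ gives no modulus of continuity in $P$.
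\end{remark}

The second theorem shows that the hypothesis on $U$ and the range of $q$ above are both optimal.

\begin{theorem}\label{thm:pos}
Let $n$ be arbitrary and let $\int_0^T|\lambda|^2\dd t<\infty$ a.s.
\begin{enumerate}
\item[(i)] If {\bf (K)} holds, there is a constant $C$ depending only on $U$ such that
$$\EE[U(G_T)]\leq u(\lambda,\Pi)\leq C\bigl(1+\EE[U(G_T)]\bigr)\qquad\text{for all }\Pi\in\mathcal P(\lambda).$$
If moreover $\EE[U(G_T)]<\infty$, then $u(\lambda,\cdot)$ is continuous on $\mathcal P(\lambda)$.
\item[(ii)] Suppose that {\bf (K)} holds, $\EE[U(G_T)]<\infty$ and $zU'(z)$ is nondecreasing. For $\Pi\in\mathcal P(\lambda)$ there is a unique optimal terminal wealth $\hat X_T>0$. Define $Z$ and $b$ by $Z_t=\EE[\hat X_TU'(\hat X_T)|\F_t]=Z_0\,\E(\int b^\top\dd W)_t$. Then, as $\Pi'\to\Pi$ in $\mathcal P(\lambda)$,
\begin{equation}\label{eq:deriv}
u(\lambda,\Pi')=u(\lambda,\Pi)+\frac12\,\EE\int_0^TZ_t\,b_t^\top(\Pi'_t-\Pi_t)b_t\,\dd t+o(\|\Pi'-\Pi\|_{\infty,\infty}).
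\end{equation}
\item[(iii)] Let $U(z)=pz^{1/p}$ with $p>1$, and suppose $\EE[G_T^q]<\infty$. If $q=1/(p-1)$, then $u(\lambda,\cdot)$ is finite and continuous. If $q>1/(p-1)$, the conclusion of {\rm (ii)} holds.
\end{enumerate}
\end{theorem}

Condition {\bf (K)} holds for bounded utilities and fails for positive powers. If $U(z)=\exp((\log z)^\alpha)$ for large $z$, with $0<\alpha<1$, then the logarithm of the ratio in {\bf (K)} is asymptotic to $\alpha(\log z)^{2\alpha-1}$. So {\bf (K)} holds if and only if $\alpha\leq1/2$. Continuing this function below a large $z_0$ by the tangent power $cz^\gamma$ gives a utility that satisfies {\bf (A1)} and the growth bound of \cite{BS}, and has $zU'(z)$ nondecreasing.

\section{The utility maximization problem as a problem over local martingales}\label{sec:prelim}

In \eqref{eq:u} the kernel enters only through the set $\N(\Pi)$. The terminal values of its elements lie in $\B:=\{\chi\geq0\;;\;\EE[\chi]\leq1\}$. We first compare these sets for nearby kernels.

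\begin{lemma}\label{lem:transfer}
If $\|\Pi^j-\tilde\Pi^j\|_{\infty,\infty}\to0$ and $N^j\in\N(\Pi^j)$, there are $\tilde N^j\in\N(\tilde\Pi^j)$ with $N^j_T-\tilde N^j_T\to0$ in probability.
\end{lemma}

\begin{proof}
Choose $\epsilon_j>0$ tending to zero with $\|\Pi^j-\tilde\Pi^j\|_{\infty,\infty}\leq\epsilon_j$. We may assume $\epsilon_j<1$, and we drop the index. Replacing $N$ by $(1-\epsilon)N+\epsilon$ changes $N_T$ by at most $2\epsilon$ in $L^1$. So we may suppose that $N=\E(\int\nu^\top\dd W)$ with $\Pi\nu=\nu$.

Let $\tau$ be the first time that $\int_0^t|\nu|^2\dd s=1/\epsilon$, capped at $T$, and put $\tilde N:=\E(\int\one_{[0,\tau]}(\tilde\Pi\nu)^\top\dd W)$. The process $\psi:=\nu-\tilde\Pi\nu$ satisfies $\int_0^\tau|\psi|^2\dd t\leq\epsilon$, and
$$\textstyle\log(N_\tau/\tilde N_T)=\int_0^\tau\psi^\top\dd W-\frac12\int_0^\tau|\psi|^2\dd t.$$
Since $\tilde N_T\in\B$, it follows that $N_\tau-\tilde N_T\to0$ in probability. Finally, $\sqrt N\exp(\frac18\int|\nu|^2\dd t)$ is a stochastic exponential, so
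$$\EE\bigl[(\sqrt{N_\tau}+\sqrt{N_T})\one_{\{\tau<T\}}\bigr]\leq2e^{-1/(8\epsilon)}.$$
Hence $N_T-N_\tau\to0$ in probability as well.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $\|\Pi^j-\Pi\|_{\infty,\infty}\to0$, where $\Pi^j\in\mathcal P(\lambda^j)$ and $\Pi\in\mathcal P(\lambda)$, and let $G^j_T\to G_T$ in probability.
\begin{enumerate}
\item[(i)] $\liminf u(\lambda^j,\Pi^j)\geq u(\lambda,\Pi)$.
\item[(ii)] If the variables $U(G^j_T\chi)$ and $U(G_T\chi)$, for $j\geq1$ and $\chi\in\B$, are uniformly integrable, then $u(\lambda^j,\Pi^j)\to u(\lambda,\Pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\chi^j,\tilde\chi^j\in\B$ and $\chi^j-\tilde\chi^j\to0$ in probability, then $U(G^j_T\chi^j)-U(G_T\tilde\chi^j)\to0$ in probability, because $U$ is uniformly continuous. For (i), apply Lemma \ref{lem:transfer} to a fixed $N\in\N(\Pi)$ and use Fatou's lemma. For (ii), apply it to $1/j$-optimal elements of $\N(\Pi^j)$; the convergence then holds in $L^1$.
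\end{proof}

The next facts are standard.

\begin{lemma}\label{lem:opt}
{\rm (i)} If $\{U(G_T\chi)\;;\;\chi\in\B\}$ is uniformly integrable, the supremum in \eqref{eq:u} is attained.

{\rm (ii)} Suppose the supremum is finite and attained at $\hat X_T=G_T\hat N_T$. Then every maximizing sequence satisfies $G_TN^j_T\to\hat X_T$ in probability and $U(G_TN^j_T)\to U(\hat X_T)$ in $L^1$. In particular $\hat X_T$ is unique.
\end{lemma}

\begin{proof}
In a market with an equivalent local martingale measure, the nonnegative variables dominated by a terminal wealth form a convex set closed in probability \cite[Proposition 3.1]{KS}. We apply this to the price process $\int\Pi\,\dd W$, whose wealth processes form $\N(\Pi)$. By Koml\'os' theorem and concavity, some maximizing sequence converges a.s. Its limit is dominated by an $\hat N_T$, which is optimal by uniform integrability.

For (ii), let $\psi(x,y):=U(\frac{x+y}2)-\frac12U(x)-\frac12U(y)\geq0$. Convexity of $\N(\Pi)$ gives $\EE[\psi(G_TN^j_T,\hat X_T)]\to0$. The function $\psi(\cdot,y)$ is strictly decreasing on $[0,y]$ and strictly increasing on $[y,\infty)$, which yields convergence in probability. Scheff\'e's lemma gives the convergence in $L^1$.
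\end{proof}

\begin{lemma}\label{lem:gamma}
Let $U$ be unbounded and $\Gamma_\epsilon:=\limsup_{z\to\infty}U(zU(z)^\epsilon)/U(z)$. Then $\Gamma_\epsilon$ is finite for all $\epsilon>0$ or for none.
\end{lemma}

\begin{proof}
Clearly $\Gamma_\epsilon$ is nondecreasing in $\epsilon$. For large $z$, the point $w=zU(z)^\epsilon$ satisfies $wU(w)^\epsilon\geq zU(z)^{2\epsilon}$. Thus $\Gamma_{2\epsilon}\leq\Gamma_\epsilon^2$.
\end{proof}

\section{Counterexamples}\label{sec:counter}

We first build a bounded market whose value has a high and narrow peak at $P_0$. We then rotate such markets and let the last Brownian coordinate choose among them.

Write $B=(W^1,\dots,W^m)$ and identify $\RR^m$ with $\RR^m\times\{0\}$. The orthogonal group ${\bf O}_m$ acts transitively on $\GG$ by $P\mapsto QPQ^\top$. It preserves the metric given by $\dist(P,P')^2:=\frac12{\rm tr}[(P-P')^2]$, and
$$\textstyle\dist(P,P_0)^2=\sum_{i=1}^d|(I-P)e_i|^2=d-\sum_{i=1}^d|Pe_i|^2.$$

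\subsection{An elementary market}
Given $r\geq1$ and $M>1$, put
$$s:=\min\{M^{-2},T/(4d)\},\qquad \Lambda:=\sqrt{2s^{-1}\log M},\qquad t_i:=T/2-(d-i)s.$$
Let $\xi_i:=(B_{t_i}-B_{t_{i-1}})/\sqrt s$ and
$$A:=\{|\xi_i-re_i|\leq1\text{ for }i=1,\dots,d\},\qquad a_r:=\PP(A).$$
The number $a_r$ is continuous in $r$ and does not depend on $M$. Bounding the Gaussian density on the unit ball around $re_i$ gives $\log a_r=-dr^2/2+O(r)$.

Let $\tau$ be the first time after $T/2$ at which $\Lambda(W^1_t-W^1_{T/2})+\frac12\Lambda^2(t-T/2)=\log M$, capped at $T/2+s$. The \emph{elementary market} has market price of risk
$$\lambda_t:=\Lambda\,\one_A\one_{(T/2,\tau]}(t)\,e_1.$$
Then $G_T\leq M$, and $G_T=1$ outside $A$. Since $\frac12\Lambda^2s=\log M$, we have $\PP(G_T=M|\F_{T/2})\geq1/2$ on $A$. Define
$$y_-(D):=e^{r^2(d-D)/2-dr},\qquad y_+(D):=a_r^{-1}e^{-r^2D/2+dr}.$$

\begin{lemma}\label{lem:bounds}
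In the elementary market, $P\mapsto u(\lambda,\Pi^P)$ is continuous. With $D=\dist(P,P_0)^2$,
$$\tfrac12a_r\,U(My_-(D))\leq u(\lambda,\Pi^P)\leq U(1)+a_r\,U(My_+(D)).$$
\end{lemma}

\begin{proof}
Continuity follows from Lemma \ref{lem:cont}(ii), since $G_T\leq M$ and $U(z)/z\to0$.

Let $\eta:=re_i/\sqrt s$ on $(t_{i-1},t_i]$ for $i=1,\dots,d$, and $\eta:=0$ elsewhere. For any orthogonal projection $P'$ we have, on $A$,
\begin{equation}\label{eq:tilt}
\textstyle\log\E(\int(P'\eta)^\top\dd W)_T=\sum_i\bigl(r\,P'e_i\cdot\xi_i-\frac{r^2}2|P'e_i|^2\bigr)\geq\frac{r^2}2\sum_i|P'e_i|^2-dr.
\end{equation}
With $P'=P$ we obtain $N\in\N(\Pi^P)$ such that $N_T\geq y_-(D)$ on $A$. This gives the lower bound.

Let $Y$ be the exponential in \eqref{eq:tilt} with $P'=I-P$. For every $N\in\N(\Pi^P)$ the bracket $\langle N,Y\rangle$ vanishes, so $\EE[N_TY_T]\leq1$. By \eqref{eq:tilt}, $\EE[N_T|A]\leq y_+(D)$. Jensen's inequality now gives
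$$\EE[U(G_TN_T)]\leq\EE[U(N_T)]+a_r\,\EE[U(MN_T)|A]\leq U(1)+a_r\,U(My_+(D)).\qedhere$$
\end{proof}

\begin{lemma}\label{lem:peak}
Suppose that {\bf (K)} fails. For $\delta\in(0,1)$ and $L\geq1$ there is an elementary market with $r\geq L$ such that the nonnegative function $\kappa_{\delta,L}(P):=u(\lambda,\Pi^P)-U(1)$ satisfies
\begin{equation}\label{eq:peak}
\inf_{\dist(P,P_0)\leq\delta/2}\kappa_{\delta,L}(P)\;\geq\;L\Bigl(1+\sup_{\dist(P,P_0)\geq\delta}\kappa_{\delta,L}(P)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Holding cash shows that $\kappa_{\delta,L}\geq0$. Since {\bf (K)} fails, $U$ is unbounded. For large $z$ we can therefore choose $r$ and $M$ with
\begin{equation}\label{eq:choice}
a_r\,U(z)=1,\qquad M=z/y_+(\delta^2)=\frac z{U(z)}\,e^{\delta^2r^2/2-dr}.
\end{equation}
Both tend to infinity with $z$. If $D\geq\delta^2$, Lemma \ref{lem:bounds} gives $\kappa_{\delta,L}\leq1$. Next,
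\begin{equation}\label{eq:ratio}
y_-(\delta^2/4)/y_+(\delta^2)=\exp\bigl(3\delta^2r^2/8+O(r)\bigr).
\end{equation}
With $\epsilon:=\delta^2/(2d)$ we have $U(z)^\epsilon=\exp(\delta^2r^2/4+O(r))$, which is smaller for large $z$. So if $D\leq\delta^2/4$, Lemma \ref{lem:bounds} gives
$$u(\lambda,\Pi^P)\geq\frac{U(zU(z)^\epsilon)}{2U(z)}.$$
By Lemma \ref{lem:gamma}, the right-hand side exceeds $U(1)+2L$ for arbitrarily large $z$.
\end{proof}

\subsection{Mixing elementary markets}
Let $\FF'$ be the completed filtration of $(B_{t\vee T/4}-B_{T/4})_{t\leq T}$. Let $\Pi$ be deterministic with range in $\RR^m$. Consider a measurable family $(\lambda^\theta)$, indexed by a standard Borel space, of bounded $\FF'$-progressive processes that vanish on $[0,T/4]$ and satisfy $\Pi\lambda^\theta=\lambda^\theta$. Given a probability measure $\rho$ on the index space, let $\vartheta$ be a Borel function of $W^n_{T/4}$ with law $\rho$.

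\begin{lemma}\label{lem:mix}
For $\lambda:=\lambda^\vartheta$, the process $1/G$ is a martingale and
$$\textstyle u(\lambda,\Pi)=\int u(\lambda^\theta,\Pi)\,\rho(\dd\theta).$$
\end{lemma}

\begin{proof}
We use the standard fact that a Brownian integral may be computed after freezing any data independent of the integrator. Freezing $\vartheta$ gives $\EE[1/G_T]=1$.

Let $\N'$ be the set of $\FF'$-adapted elements of $\N(\Pi)$, and put
$$g_\theta(y):=\sup_{N\in\N'}\EE[U(yG^\theta_TN_T)].$$
This function is concave and nondecreasing in $y$. Take $N^j\in\N'$ whose terminal values are $L^1$-dense among those of $\N'$. By Fatou's lemma the supremum may be restricted to the $N^j$, so $g$ is jointly measurable. At time $T/4$ the investor knows $\vartheta$ and can follow the best of $N^1,\dots,N^k$. Letting $k\to\infty$ gives $u(\lambda,\Pi)\geq\int g_\theta(1)\rho(\dd\theta)$.

Conversely, let $N\in\N(\Pi)$. It is an integral with respect to $B$ alone, so $\EE[N_{T/4}|W^n]\leq1$. Once $\F_{T/4}$ and the path of $W^n$ are frozen, $N$ coincides after $T/4$ with $N_{T/4}$ times an element of $\N'$. By the conditional Jensen inequality,
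$$\EE[U(G_TN_T)]\leq\EE[g_\vartheta(N_{T/4})]\leq\EE[g_\vartheta(1)].$$
Thus $u(\lambda,\Pi)=\int g_\theta(1)\rho(\dd\theta)$. Taking $\rho$ to be a point mass shows that $g_\theta(1)=u(\lambda^\theta,\Pi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}, except for {\rm (ii)}]
Apply Lemma A of the appendix to $f-U(1)$ and the functions of Lemma \ref{lem:peak}. We obtain $\delta_k\to0$, $L_k\to\infty$ and measures $\rho_k$ on ${\bf O}_m$ of mass at most $2^{-k}$ such that, with $\kappa_k:=\kappa_{\delta_k,L_k}$,
\begin{equation}\label{eq:series}
f(P)=U(1)+\sum_{k\geq1}\int\kappa_k(Q^\top PQ)\,\rho_k(\dd Q).
\end{equation}
Let $r_k,M_k$ be the parameters of the $k$th elementary market. Define $\lambda^{(k,Q)}$ as in that market, with $Qe_i$ in place of $e_i$ in the event $A$ only. Rotating the increments of $B$ on $[0,T/2]$ shows that
$$u(\lambda^{(k,Q)},\Pi^P)=U(1)+\kappa_k(Q^\top PQ).$$
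Let $\rho$ equal $\rho_k$ on $\{k\}\times{\bf O}_m$, and put the remaining mass on an index $0$ with $\lambda^0=0$. The process $\lambda=\lambda^\vartheta$ does not depend on $P$, and Lemma \ref{lem:mix} with \eqref{eq:series} gives (i).

If $U(z)=pz^{1/p}$, then \eqref{eq:choice} gives $z=(pa_r)^{-p}$. Since $\delta_k\to0$ and $r_k\to\infty$, it follows that
$$\log M_k=(p-1+o(1))\log(1/a_{r_k}).$$
For $0<q<1/(p-1)$ we get $a_{r_k}M_k^q\to0$. Therefore $\EE[G_T^q]\leq1+\sum_k2^{-k}a_{r_k}M_k^q<\infty$, which is (iii).

Keeping only $\rho_1,\dots,\rho_k$ gives a bounded $\lambda^k$ whose value is the $k$th partial sum in \eqref{eq:series}. If $f$ is finite and continuous, these sums converge uniformly by Dini's theorem.
\end{proof}

Assertion (ii) is the reason for requiring $s\leq M^{-2}$. Each elementary market is active for so short a time that a bounded drift hardly affects it.

\begin{proof}[Proof of Theorem \ref{thm:neg}{\rm (ii)}]
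An optimal wealth exists whenever there is an equivalent local martingale measure, the value is finite and $\limsup zU'(z)/U(z)<1$; see \cite[Theorem 2.2]{KS}. It is unique by Lemma \ref{lem:opt}(ii).

Choose $\gamma\in(0,1)$ with $zU'(z)\leq\gamma U(z)$ for large $z$. Integrating this inequality shows that $\bar U:=1+U$ satisfies
\begin{equation}\label{eq:AE}
\bar U(yz)\leq C(1+y^\gamma)\bar U(z)\qquad(y,z\geq0).
\end{equation}
We claim that for $N\in\N(\Pi^P)$, $\Pi^P\beta=\beta$ and $\|\beta\|_{\infty,\infty}\leq2$,
\begin{equation}\label{eq:weakbound}
\textstyle\EE\bigl[\E(\int\beta^\top\dd W)_T\,\bar U(G_TN_T)\bigr]\leq C\bigl(1+u(\lambda,\Pi^P)\bigr),
\end{equation}
where $C$ depends only on $U$, $T$ and $d$. By freezing $W^n$ and using Lemma \ref{lem:mix}, it suffices to prove this in a rotated elementary market. The index $0$ is covered by the same argument with $M=1$ and $s=0$.

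Put $t_-:=T/2-ds$ and $t_+:=T/2+s$. Factor the exponential as $\E^-\E^0\E^+$, according to the intervals $[0,t_-]$, $[t_-,t_+]$ and $[t_+,T]$. In $L^{3/(1-\gamma)}$ the norms of $\E^\pm$ are at most $C$, and that of $\E^0-1$ is at most $C\sqrt s$ by the Burkholder--Davis--Gundy inequality. By \eqref{eq:AE}, the norm of $\bar U(G_TN_T)$ in $L^{1/\gamma}$ is at most $CM^\gamma$. By H\"older's inequality, replacing $\E^0$ by $1$ changes the left-hand side of \eqref{eq:weakbound} by at most $C\sqrt s\,M^\gamma\leq C$.

The process $N$ is absorbed at zero. With the convention $0/0=1$, two applications of \eqref{eq:AE} give
$$\E^-\E^+\bar U(G_TN_T)\leq C\,\bigl[\E^-(1+N_{t_-}^\gamma)\bigr]\;\bar U(G_TN_{t_+}/N_{t_-})\;\bigl[\E^+(1+(N_T/N_{t_+})^\gamma)\bigr].$$
By H\"older's inequality, the last factor has conditional expectation at most $C$ given $\F_{t_+}$, and the first has expectation at most $C$. The middle factor is $\F_{t_+}$-measurable. Its conditional expectation given $\F_{t_-}$ is at most $1+u(\lambda,\Pi^P)$, because $G_T$ depends only on the increments after $t_-$. This proves \eqref{eq:weakbound}.

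Now let $\epsilon:=\|\beta\|_{\infty,\infty}\in(0,1]$ and $J:=\epsilon^{-1}\int_0^T\beta^\top\dd W$. From here on, constants may depend on $f(P)$. Applying \eqref{eq:weakbound} to $\pm2\beta/\epsilon$ gives
\begin{equation}\label{eq:cosh}
\EE[\cosh(2J)\,U(G_TN_T)]\leq C\qquad\text{for all }N\in\N(\Pi^P).
\end{equation}
Since $|\E(\int\beta^\top\dd W)_T-1-\epsilon J|\leq C\epsilon^2\cosh(2J)$, we obtain
$$u^w(\beta)=\sup_{N}\EE[(1+\epsilon J)U(G_TN_T)]+O(\epsilon^2).$$
Using $\hat X_T$ gives the lower bound in (ii). For the upper bound, let $N^\beta$ be $\epsilon^2$-optimal for this supremum and put $\Delta:=U(G_TN^\beta_T)-U(\hat X_T)$. By \eqref{eq:cosh}, $-C\epsilon\leq\EE[\Delta]\leq0$. Lemma \ref{lem:opt}(ii) then shows that $\EE|\Delta|\to0$ as $\epsilon\to0$. Hence
$$\EE[(1+\epsilon J)\Delta]\leq\epsilon\,(\EE|\Delta|)^{1/2}\bigl(\EE[J^2|\Delta|]\bigr)^{1/2}=o(\epsilon),$$
again by \eqref{eq:cosh}.
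\end{proof}

\section{Stability and sensitivity}\label{sec:pos}

Put $\Phi(z):=zU'(z)$ and $\Phi(0):=0$. Concavity gives $\Phi\leq U$, so $\Phi$ is continuous. If $\Phi$ is nondecreasing, then $x\mapsto U(e^x)$ is convex, that is,
\begin{equation}\label{eq:convex}
U(z')\geq U(z)+\Phi(z)\log(z'/z)\qquad(z,z'>0).
\end{equation}
This yields a supporting affine function for $u(\lambda,\cdot)$, in the spirit of the convexity bounds of \cite{FMS}.

\begin{proposition}\label{prop:diff}
Suppose that $\Phi$ is nondecreasing and that the variables $(U+\Phi\log^+\Phi)(G_T\chi)$, $\chi\in\B$, are uniformly integrable. Then the conclusion of Theorem \ref{thm:pos}{\rm (ii)} holds.
\end{proposition}

\begin{proof}
\emph{The optimizer.} Let $\hat X_T=G_T\hat N_T$ be given by Lemma \ref{lem:opt}. For $N\in\N(\Pi)$, the difference quotients of $\epsilon\mapsto U(G_T(\hat N_T+\epsilon(N_T-\hat N_T)))$ at zero increase as $\epsilon\downarrow0$. They are integrable and have nonpositive expectation. Monotone convergence with $N\equiv1$ and $U'(0+)=\infty$ shows that $\hat N_T>0$. For general $N$ it gives
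$$\hat\EE[N_T/\hat N_T]\leq1,\qquad\text{where }\dd\hat\PP:=(Z_T/Z_0)\,\dd\PP.$$
Write $Z/Z_0=N^*Y$ with $N^*:=\E(\int(\Pi b)^\top\dd W)$ and $Y:=\E(\int(b-\Pi b)^\top\dd W)$. Then $\hat\EE[\hat N_T/N^*_T]=\EE[\hat N_TY_T]\leq1$, and also $\hat\EE[N^*_T/\hat N_T]\leq1$. Since $x+1/x>2$ for positive $x\neq1$, we conclude that $\hat N_T=N^*_T$.

\emph{Two-sided bounds.} Under $\hat\PP$, the process $\hat W:=W-\int b\,\dd t$ is a Brownian motion and $\log(Z/Z_0)=\int b^\top\dd\hat W+\frac12\int|b|^2\dd t$. Localization and Jensen's inequality bound $\frac12\hat\EE\int_0^T|b|^2\dd t$ by $\hat\EE[\log(Z_T/Z_0)]$, which is finite. With $\zeta:=\sqrt Z\,b$ we thus have the classical entropy identity
\begin{equation}\label{eq:entropy}
\textstyle\frac12\EE\int_0^T|\zeta|^2\dd t=\EE[Z_T\log Z_T]-Z_0\log Z_0.
\end{equation}
For $\Pi'\in\mathcal P(\lambda)$, the process $N':=\E(\int(\Pi'b)^\top\dd W)$ belongs to $\N(\Pi')$ and satisfies $\hat\EE[\log N'_T]=\frac12\hat\EE\int_0^Tb^\top\Pi'b\,\dd t$. Apply \eqref{eq:convex} to $z=G_TN^*_T$ and $z'=G_TN'_T$, and then exchange the roles of $\Pi$ and $\Pi'$. Writing $\zeta'$ for the process associated with $\Pi'$, we get
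$$\textstyle\frac12\EE\int_0^T\zeta^\top(\Pi'-\Pi)\zeta\,\dd t\leq u(\lambda,\Pi')-u(\lambda,\Pi)\leq\frac12\EE\int_0^T\zeta'^\top(\Pi'-\Pi)\zeta'\,\dd t.$$
So \eqref{eq:deriv} follows once we show that $\Pi^j\to\Pi$ implies $\zeta^j\to\zeta$ in $L^2(\dd t\otimes\dd\PP)$.

\emph{Continuity of $\zeta$.} Use Lemma \ref{lem:transfer} to approximate the optimizers $\hat N^j$ by elements of $\N(\Pi)$. By uniform integrability and Lemma \ref{lem:cont}(ii), these elements form a maximizing sequence. Hence $\hat X^j_T\to\hat X_T$ in probability by Lemma \ref{lem:opt}(ii). It follows that $Z^j_T$ and $Z^j_T\log Z^j_T$ converge in $L^1$ to $Z_T$ and $Z_T\log Z_T$. By \eqref{eq:entropy}, the $L^2$-norms of $\zeta^j$ converge to that of $\zeta$.

By Doob's inequality, $\sup_t|Z^j_t-Z_t|\to0$ in probability. The same then holds for the brackets $\int_0^T|Z^jb^j-Zb|^2\dd t$. Since $\inf_tZ_t>0$, we get $\zeta^j\to\zeta$ in measure. Together with the convergence of norms, this gives convergence in $L^2$.
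\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
We first show that {\bf (K)} implies
\begin{equation}\label{eq:key}
U(zy)\leq C\bigl(1+U(z)+\sqrt y\bigr)\qquad(z,y\geq0).
\end{equation}
This is clear for bounded $U$. Otherwise Lemma \ref{lem:gamma} gives $U(wU(w)^2)\leq CU(w)$ for $w\geq w_0$. Taking $w=\max\{w_0,z,U^{-1}(\sqrt y)\}$, so that $zy\leq wU(w)^2$, proves \eqref{eq:key}.

The bounds in (i) follow from the choice $N\equiv1$ and from \eqref{eq:key}. If $U(G_T)$ is integrable, \eqref{eq:key} makes $\{U(G_T\chi)\;;\;\chi\in\B\}$ uniformly integrable, and Lemma \ref{lem:cont}(ii) gives continuity.

For (ii), inequality \eqref{eq:convex} and {\bf (K)} give $\Phi(z)\log U(z)\leq U(zU(z))\leq CU(z)$ for large $z$. Hence $\Phi\log^+\Phi\leq C(1+U)$, and Proposition \ref{prop:diff} applies.

For (iii), put $\gamma:=q/(1+q)$. For $\chi\in\B$ and any event $H$, H\"older's inequality gives $\EE[\one_H(G_T\chi)^\gamma]\leq\EE[\one_HG_T^q]^{1-\gamma}$. So the variables $(G_T\chi)^\gamma$ are uniformly integrable. If $q=1/(p-1)$, then $\gamma=1/p$ and Lemma \ref{lem:cont}(ii) applies. If $q$ is larger, then $\gamma>1/p$ and Proposition \ref{prop:diff} applies.
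\end{proof}

\section{A final discussion}\label{sec:final}

By Theorem \ref{thm:pos}(iii), a discontinuous profile for power utility requires an unbounded market price of risk. If one drops the power bound on $U$ assumed in \cite{BS}, an arbitrarily small market price of risk can suffice.

\begin{proposition}
Suppose that $U(z)=z/\log z$ for large $z$, and let $\Lambda>0$. Then Theorem \ref{thm:neg}{\rm (i)} holds with $|\lambda|\leq\Lambda$.
\end{proposition}

\begin{proof}
In the elementary market take $s=T/(4d)$ and the given $\Lambda$. It suffices to obtain \eqref{eq:peak}. Let $R(y)$ be the value of the problem on $[T/2,T]$, started on $A$ with wealth $y$. This function is concave, nondecreasing and at most $U(My)$. Conditioning on $\F_{T/2}$ in the proof of Lemma \ref{lem:bounds} gives
$$a_rR(y_-(D))\leq u(\lambda,\Pi^P)\leq U(1)+a_rR(y_+(D)).$$
Fix $r$ so that the ratio in \eqref{eq:ratio} is at least $4L$, and put $y:=y_+(\delta^2)$. Since $U(4Lz)\geq2LU(z)-C$ for all $z$, we have $R(4Ly)\geq2LR(y)-C$, with $C$ independent of $M$. So \eqref{eq:peak} holds once $R(y)$ is large enough.

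Given $A$, the event $\{G_T=M\}$ depends only on the increments of $W^1$ after $T/2$. Its conditional probability $c_M$ satisfies $\log(1/c_M)=O((\log M)^2)$. Concentrating all wealth on this event gives $R(y)\geq c_MU(yM/c_M)=yM/\log(yM/c_M)$, which tends to infinity with $M$.
\end{proof}

One may also change the correlations while keeping $\mu$ and $\sigma\sigma^\top$ fixed. Then $\lambda$ keeps its length but may turn. On the scale $\exp((\log z)^\alpha)$, this lowers the threshold from $1/2$ to $1/3$.

\begin{theorem}
Let $U(z)=\exp((\log z)^\alpha)$ for large $z$, with $0<\alpha<1$.
\begin{enumerate}
\item[(i)] If $\alpha\leq1/3$ and $u^s(\mu,\sigma)<\infty$, then $u^s(\mu,\cdot)$ is finite and $\|\cdot\|_{\infty,\infty}$-continuous on $\{\sigma'\;;\;\sigma'\sigma'^\top=\sigma\sigma^\top\}$.
\item[(ii)] Let $\alpha>1/3$, $d=1$ and $n=3$. For every lower semicontinuous function $f$ from the unit circle to $(U(1),\infty]$, there is a drift $\mu$ such that $u^s(\mu,(v^\top,0))=f(v)$ for all unit vectors $v\in\RR^2$. Each of these markets has an equivalent local martingale measure.
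\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\lambda',G'$ correspond to $\sigma'$, so that $|\lambda'|=|\lambda|$. Put $\ell:=\log G_T$ and $\ell':=\log G'_T$. For $0<\epsilon\leq1/9$, the process $\psi:=\epsilon(\lambda'-\lambda)-9\epsilon^2\lambda$ satisfies $|\psi|\leq3\epsilon|\lambda|$. Therefore
$$\textstyle\log\E(\int\psi^\top\dd W)_T\geq\epsilon(\ell'-\ell)-9\epsilon^2\ell.$$
By Markov's inequality, $\PP(\ell\leq y,\ \ell'\geq(1+10\epsilon)y)\leq e^{-\epsilon^2y}$. For large $y$ take $\epsilon^2=2y^{\alpha-1}$. Since $\alpha\leq1/3$,
$$((1+10\epsilon)y)^\alpha\leq y^\alpha+10\sqrt2\,\alpha\,y^{(3\alpha-1)/2}\leq y^\alpha+5.$$
With $z=\exp(y^\alpha)$ we obtain, for large $z$ and all $\sigma'$,
$$\PP(U(G'_T)>e^5z)\leq\PP(U(G_T)>z)+z^{-2}.$$
As $\EE[U(G_T)]<\infty$, the variables $U(G'_T)$ are uniformly integrable. By \eqref{eq:key}, so are the $U(G'_T\chi)$ with $\chi\in\B$. Finally, $G'_T$ is continuous in probability and $\Pi'$ is continuous in norm as functions of $\sigma'$. We conclude by Lemma \ref{lem:cont}(ii).

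(ii) Let $\xi_1,\xi_2$ be the standardized increments of $B$ over $(T/4,T/2]$ and $(T/2,T]$. For large $y$, put
$$r^2:=(1-2^{-\alpha})y^\alpha,\qquad A:=\{|\xi_1-re_1|\leq1\},\qquad a_r:=\PP(A).$$
Let the drift be $0$ on $[0,T/4]$, $\sqrt{4y/T}$ on $(T/4,T/2]$, and $\sqrt{2y/T}\,\one_A$ afterwards. For the volatility $(v^\top,0)$,
$$\log G_T=\sqrt y\,v\cdot\xi_1+y/2+\one_A(\sqrt y\,v\cdot\xi_2+y/2).$$
The value $g(v)$ is continuous by Lemma \ref{lem:cont}(ii), since $U(z)^2\leq C(1+\sqrt z)$ and $\EE[G_T]$ is bounded in $v$. Put
$$\gamma:=\alpha y^{\alpha-1},\qquad h:=\gamma r\sqrt y,\qquad c:=a_r\exp(y^\alpha).$$
Then $h$ is of order $y^{(3\alpha-1)/2}$, so $h\to\infty$, $h=o(y^\alpha)$ and $y^{2\alpha-1}=o(h)$. Also $\log c=\frac12(1+2^{-\alpha}+o(1))y^\alpha$. We claim that, uniformly in $v$ as $y\to\infty$,
\begin{equation}\label{eq:third}
g(v)=c\exp\bigl(h(v\cdot e_1+o(1))\bigr).
\end{equation}

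On $A\cap\{v\cdot\xi_2\geq0\}$, an event of probability $a_r/2$, we have $\log G_T\geq y+\sqrt y\,(r\,v\cdot e_1-1)$. Since $r\sqrt y=o(y)$, the choice $N\equiv1$ gives the lower bound in \eqref{eq:third}.

For the upper bound, the tangent to $x\mapsto x^\alpha$ at $y$ gives $U(z)\leq C+\exp(y^\alpha)(ze^{-y})^\gamma$. For $\chi\in\B$, H\"older's inequality yields
$$\EE[\one_A(G_Te^{-y}\chi)^\gamma]\leq a_r^{1-\gamma}\exp\Bigl(h\,v\cdot e_1+\gamma\sqrt y+\frac{\gamma^2y}{2(1-\gamma)}\Bigr)=a_r\,e^{h\,v\cdot e_1+o(h)}.$$
The same argument with the tangent at $y/2$ gives
$$\EE[\one_{A^c}U(G_T\chi)]\leq C+\exp\bigl(2^{-\alpha}y^\alpha+O(y^{2\alpha-1})\bigr)=o(ce^{-2h}).$$
This proves \eqref{eq:third}.

For large $y$, the function $g-U(1)$ therefore satisfies \eqref{eq:peak} on the circle, with $e_1$ in place of $P_0$. Replacing $e_1$ by $Qe_1$ in $A$ changes the value to $g(Q^\top v)$. We finish with Lemma A and Lemma \ref{lem:mix}, as in the proof of Theorem \ref{thm:neg}(i). The resulting drift does not depend on $v$.
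\end{proof}

Two questions remain. Our constructions use one Brownian coordinate that is never traded, and we do not know whether exact realization holds on the full Grassmannian, in particular for $n=d+1$. We have also not characterized differentiability in the kernel when $zU'(z)$ is not nondecreasing.

\section*{Appendix}

Let ${\bf O}_m$ act continuously, transitively and by isometries on a compact metric space $(\mathbb M,\dist)$, and fix $P_0\in\mathbb M$.

\begin{lemmaA}
Suppose that for all $\delta\in(0,1)$ and $L\geq1$ there is a continuous $\kappa_{\delta,L}:\mathbb M\to\RR_+$ satisfying \eqref{eq:peak}. Let $F:\mathbb M\to(0,\infty]$ be lower semicontinuous. Then there are $\delta_k\to0$, $L_k\to\infty$ and positive measures $\rho_k$ on ${\bf O}_m$ of mass at most $2^{-k}$ such that
$$F(P)=\sum_{k\geq1}\int\kappa_{\delta_k,L_k}(Q^{-1}P)\,\rho_k(\dd Q)\qquad\text{for all }P\in\mathbb M.$$
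\end{lemmaA}

\begin{proof}
Let $\dd Q$ be the Haar probability measure. By transitivity, $I:=\int\kappa_{\delta,L}(Q^{-1}P)\,\dd Q$ does not depend on $P$. Neither does the measure $w_\delta>0$ of $\{Q\;;\;\dist(QP_0,P)\leq\delta/2\}$. By \eqref{eq:peak}, $I\geq Lw_\delta$, and $\kappa_{\delta,L}(Q^{-1}P)\leq I/(Lw_\delta)$ whenever $\dist(QP_0,P)\geq\delta$.

Let $\varphi\geq0$ be continuous with modulus of continuity $\omega$, and put $\rho(\dd Q):=I^{-1}\varphi(QP_0)\,\dd Q$. Then $\rho$ has mass at most $\|\varphi\|_\infty/(Lw_\delta)$, and
$$\Bigl|\int\kappa_{\delta,L}(Q^{-1}P)\,\rho(\dd Q)-\varphi(P)\Bigr|\leq\omega(\delta)+\frac{\|\varphi\|_\infty}{Lw_\delta}.$$
Choosing first $\delta$ small and then $L$ large makes both the mass and the error as small as we wish.

Take continuous functions $0<F_1<F_2<\cdots$ increasing to $F$, for instance
$$F_k(P):=(1-2^{-k})\min\bigl\{k,\ \inf\nolimits_{P'}[F(P')+k\dist(P,P')]\bigr\}.$$
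Set $H_0:=0$, and suppose that the partial sum $H_{k-1}$ is continuous and strictly below $F_k$. Apply the preceding paragraph to $\varphi=\frac12(F_k+F_{k+1})-H_{k-1}$. We require $\delta_k<1/k$, $L_k\geq k$, mass at most $2^{-k}$, and error less than $\frac12\min(F_{k+1}-F_k)$. The new partial sum is continuous and satisfies $F_k<H_k<F_{k+1}$. Hence $H_k\uparrow F$.
\end{proof}

\end{document}
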